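# Online Ad Allocation in Bounded Degree Graphs without the Small-Bid Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the AdWords problem in $(k,d)$-bounded graphs when bids may vary freely and may be as large as the budgets. Let $k=\alpha d$ and $d\to\infty$. We prove that, against an oblivious adversary, the optimal randomized competitive ratio tends to $1$ if and only if $\alpha\ge 2$.

For every $\alpha$ we also determine the fraction of its budget that each bidder can be guaranteed to spend in expectation. It equals $1-(\sqrt2-\sqrt\alpha)^2$ for $1/2\le\alpha\le2$, and no offline algorithm can guarantee more. For $\alpha\ge1$ this fraction is the optimal competitive ratio against the standard linear program. Against the integral optimum our bounds for $\alpha<2$ do not coincide, but they determine the loss to leading order as $\alpha\uparrow2$.

Our tool is a scheme that runs arbitrary single-bidder policies on one shared sequence, with vanishing loss when their request probabilities are small and feasible in expectation. It also gives an online counterpart of Shmoys–Tardos rounding for fractional allocations with small entries. Consequently, with $n$ bidders, $k\ge(2+\epsilon)d$ and $d\ge C_\epsilon\log^2 n$, an online algorithm is exactly optimal with high probability.

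**Keywords and phrases** Online matching, AdWords with general bids, bounded-degree graphs, online rounding

## 1 Introduction

In the AdWords problem of Mehta et al. [15], products arrive one at a time, and each must be allocated at once to one of several bidders with limited budgets. The problem generalizes online bipartite matching [14], and its optimal competitive ratio is $1-1/e$ when bids are small relative to budgets. Much less is known without this assumption. The greedy ratio of $1/2$ was first beaten in [12], a recent algorithm reaches $0.530$ [11], and $1-1/e$ is now known to be unattainable [18].

Naor and Wajc [17] asked whether the structure of advertising markets allows nearly optimal revenue under adversarial arrivals. In their $(k,d)$-graphs, a product interests at most $d$ bidders, and the bids of each bidder add up to at least $k$ times its budget. For divisible products, an even split lets every bidder spend a $\min(1,k/d)$ fraction of its budget. This fact also underlies the first step of the algorithm of Cohen and Peng [6].

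With large bids, however, the split cannot be rounded by the usual concentration argument. Independent rounding guarantees only $1-e^{-k/d}$, which stays below $1$ for every fixed $k/d$. In this work we find the guarantee that replaces $\min(1,k/d)$, and the exact value of $k/d$ at which near-optimal revenue becomes possible.

**Related work.** Let $R_{\max}$ be the largest ratio of a bid to its bidder's budget. For $k\ge d-1$, the algorithm of [17] collects a $(1-R_{\max})(1-(1-1/d)^k)$ fraction of the budgets, even under *hard budgets*, where an accepted bid must be paid in full. The same paper shows that for $k\ge d$ no deterministic algorithm beats $1-(1-1/d)^k$, already for matching. Albers and Schubert [2, 3] obtain ratios tending to $1$ for $k\ge d$ as $R_{\max}\to0$. Cohen and Peng [6] treat $k=\alpha d\le d$ with small bids. They show that the optimal ratio for the allocation problem is $1-(1-\alpha)e^{\alpha-1}$ for large $d$, and that AdWords is strictly harder.

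When every bid equals the budget, the problem is a matching problem. Cohen and Wajc [7] achieve $1-O(\sqrt{\log d/d})$ in $d$-regular graphs, and Feng et al. [9] give better bounds for small $d$. Fractional matchings with small entries can be rounded online almost without loss [4, 7], whereas general ones cannot [16]. We know of no earlier algorithm for unrestricted bids whose ratio tends to $1$ at any fixed $k/d$.

**Our Contributions.** Our algorithms are randomized, and the adversary is oblivious. Let $\alpha=k/d$ and

$$\rho(\alpha)=\begin{cases}\alpha & \alpha\le 1/2,\\ 1-(\sqrt2-\sqrt\alpha)^2 & 1/2\le\alpha\le2,\\ 1&\alpha\ge2.\end{cases}$$

In Section 4, we give an algorithm that knows $k$ and $d$ and makes every bidder spend a $\rho(\alpha)-O(d^{-1/4}\sqrt{\log d})$ fraction of its budget in expectation. For large $d$, its competitive ratio exceeds $1-1/e$ once $k\ge0.66d$. The guarantee approaches $2\sqrt2-2\approx0.828$ at $k=d$, and $1$ at $k=2d$. The algorithm extends to payment per click and, with a different guarantee, to hard budgets.

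In Section 5, we show that the fraction $\rho(\alpha)$ is optimal even offline. Thus, for $k\ge d\to\infty$, an online algorithm attains the integrality gap of the AdWords linear program. We then prove that the competitive ratio against the integral optimum tends to $1$ *if and only if* $\alpha\ge2$. More generally, if the bid-to-budget ratios lie in a set $S$, the threshold is $\sup_{s\in S}s\lceil1/s\rceil$. It equals $1$ for matching and tends to $1$ for small bids, so neither of the previously studied cases reveals the general answer.

| $\alpha$ | 3/4 | 1 | 5/4 | 3/2 | 7/4 | 2 |
|---|---|---|---|---|---|---|
| Independent rounding | 0.527 | 0.632 | 0.713 | 0.776 | 0.826 | 0.864 |
| Our algorithm (Theorem 5) | 0.699 | 0.828 | 0.912 | 0.964 | 0.991 | 1 |
| Upper bound (Theorem 12) | 0.806 | 0.905 | 0.943 | 0.973 | 0.993 | 1 |

■ **Figure 1** Competitive ratios against the integral optimum for arbitrary bids, as $d\to\infty$.

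The algorithm rests on a general scheme, presented in Section 3. Each bidder follows a policy designed as if it were alone, in the spirit of ex ante relaxations [1]. When demand for a product is too high, some bidders are told that they won it without receiving it, an idea we take from the marking step of [7]. The analysis in [7] uses negative correlation, which fails for general policies. We prove instead a product inequality that holds for all policies. It has the same form as inequalities of Finner [10] and of Carlen, Lieb and Loss [5].

Finally, Section 6 derives two rounding theorems. The first is an online analogue of the rounding of Shmoys and Tardos [19]. If all fractions are small, each bidder gets, with high probability, nearly its fractional load minus its largest weight. (A related result for equal shares [8] allows any number of agents but loses a doubly logarithmic number of items.) The second shows that, with boundedly many product types and bounded bundles, any guarantee for $d$ identical bidders carries over to all graphs of online degree at most $d$, up to $o(1)$.

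We leave open the exact ratio against the integral optimum for $\alpha<2$. Our error terms are useful only for large $d$.

## 2 Preliminaries

**The AdWords problem.** There is a set $L=[n]$ of bidders with budgets $B(i)$. Product $j$ arrives with bids $0\le b(i,j)\le B(i)$, and we write $N(j)=\{i:b(i,j)>0\}$. The product is allocated irrevocably to at most one bidder. Bidder $i$ *spends* the minimum of $B(i)$ and the sum of its bids on the products it receives. The revenue is the total amount spent. We call $b(i,j)/B(i)$ the *size* of $j$ for $i$. The sequence is fixed in advance, and competitive ratios compare expected revenue with the best integral allocation unless we say otherwise.

► **Definition 1** ([17]). *An instance is a $(k,d)$-graph if $|N(j)|\le d$ for every product $j$ and $\sum_j b(i,j)\ge k\,B(i)$ for every bidder $i$. Here $k>0$ is real.*

The standard linear program (LP) maximizes $\sum_{i,j} b(i,j)x_{i,j}$ over $x\ge0$, subject to $\sum_i x_{i,j}\le1$ and $\sum_j b(i,j)x_{i,j}\le B(i)$. Its value is at most $\sum_iB(i)$. Equality holds when $k\ge d$: set $x_{i,j}=1/d$ on the edges and scale down for each bidder.

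**Policies.** A *policy* for bidder $i$ starts in a random state $Y_i^0$. When product $j$ arrives, it computes a *request probability* $q_{i,j}\in[0,1]$ from $Y_i^{j-1}$. It is then given a bit $W_{i,j}$, and we say that it *wins* $j$ if $W_{i,j}=1$. Finally, it computes $Y_i^j$ from $Y_i^{j-1}$, $W_{i,j}$ and fresh private coins. These rules may depend on the first $j$ products.

In the *solo run* of a policy, $W_{i,j}=1$ with probability $q_{i,j}$ given the past. The *marginal* of $j$ is $\mathbb E[q_{i,j}]$ in the solo run. The policy is *$\delta$-smooth* if $q_{i,j}\le\delta$ always.

## 3 Running many policies on one sequence

In this section, we show that policies can share their products while remaining nearly as well behaved as independent solo runs.

► **Theorem 2.** *Under Algorithm 1, the states and wins of each policy have the same distribution as in its solo run. Moreover, for every $t$ and all bounded functions $f_i\ge0$,*

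$$\mathbb E\prod_i f_i(Y_i^t)\le\prod_i\big(\mathbb E\,f_i(Y_i^t)^2\big)^{1/2}.$$

The squares are needed. If two bidders request a product with probability $1/2$ each, then "the first wins" and "the second loses" are the same event, and equality holds for their indicators.

### 3.1 The Shared-Draw algorithm

■ **Algorithm 1** The Shared-Draw algorithm.

Draw the initial states independently. When product $j$ arrives:

1. Let $Q_j=\sum_i q_{i,j}$ and $p_i=q_{i,j}/\max(1,Q_j)$.
2. Draw at most one bidder $I$, with $\Pr[I=i]=p_i$. Allocate $j$ to $I$ and set $W_{I,j}=1$.
3. For every other bidder $i$, independently set $W_{i,j}=1$ with probability $(q_{i,j}-p_i)/(1-p_i)$, and $W_{i,j}=0$ otherwise.
4. Let every policy update its state.

We call the wins of step 3 *virtual*. They occur only if $Q_j>1$. Given the entire past, $W_{i,j}=1$ with probability $p_i+(q_{i,j}-p_i)=q_{i,j}$. This proves the first claim of Theorem 2.

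### 3.2 The product inequality

► **Lemma 3.** *Condition on the history before product $j$, and write $W_i=W_{i,j}$. For all $g_i:\{0,1\}\to[0,\infty)$, we have $\mathbb E\prod_ig_i(W_i)\le\prod_i(\mathbb E\,g_i(W_i)^2)^{1/2}$.*

**Proof.** First, let $h_i\ge0$, $i\in A$, be functions on $\{0,1\}$ that are all non-decreasing or all non-increasing. Write $W_i=\max(\mathbf 1[I=i],Z_i)$, where the coins $Z_i$ of step 3 are independent of each other and of $I$. The function $\bar h_i(e)=\mathbb E\,h_i(\max(e,Z_i))$ is monotone in the same direction as $h_i$.

By continuity we may assume $\bar h_i(0)>0$. Write $\bar h_i(1)=(1+a_i)\bar h_i(0)$. The numbers $p_ia_i$ are at least $-1$ and share a sign, so $1+\sum p_ia_i\le\prod(1+p_ia_i)$. Therefore,

$$\mathbb E\prod_{i\in A}h_i(W_i)=\Big(1+\sum_{i\in A}p_ia_i\Big)\prod_{i\in A}\bar h_i(0)\le\prod_{i\in A}\mathbb E\,h_i(W_i).\tag{1}$$

Now let $A=\{i:g_i(1)\ge g_i(0)\}$. By Cauchy–Schwarz,

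$$\mathbb E\prod_ig_i(W_i)\le\Big(\mathbb E\prod_{i\in A}g_i(W_i)^2\Big)^{1/2}\Big(\mathbb E\prod_{i\notin A}g_i(W_i)^2\Big)^{1/2}.$$

Apply (1) to each factor. ◀

**Proof of Theorem 2.** For $j\le t$, let $G_i^j(y)$ be the expectation of $f_i(Y_i^t)^2$ when the solo run continues from state $y$ after product $j$. Let $\Phi_j=\prod_iG_i^j(Y_i^j)^{1/2}$. Condition on the history before product $j$, and define

$$g_i(w)=\big(\mathbb E[G_i^j(Y_i^j)\mid Y_i^{j-1},\,W_{i,j}=w]\big)^{1/2}.$$

Given the wins, the state updates are independent. By Jensen's inequality, the expectation of $\Phi_j$ given the wins is therefore at most $\prod_ig_i(W_{i,j})$. Also, $\mathbb E\,g_i(W_{i,j})^2=G_i^{j-1}(Y_i^{j-1})$. Lemma 3 now gives $\mathbb E\Phi_j\le\mathbb E\Phi_{j-1}$.

Finally, $\Phi_t=\prod_if_i(Y_i^t)$. Independence of the initial states and Jensen's inequality give $\mathbb E\Phi_0\le\prod_i(\mathbb E f_i(Y_i^t)^2)^{1/2}$. ◀

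### 3.3 The algorithm's loss

► **Corollary 4.** *Suppose all policies are $\delta$-smooth and the marginals of product $j$ sum to at most $\mu\le1$. Then $\Pr[Q_j>\mu+\epsilon]\le\exp(-\epsilon^2/(8\delta))$ for $0<\epsilon\le2$.*

**Proof.** Let $\lambda=\epsilon/(4\delta)$. For $q\in[0,\delta]$ we have $2\lambda q\le1$, and hence $e^{2\lambda q}\le1+(2\lambda+4\lambda^2\delta)q$. Theorem 2 with $t=j-1$ and $f_i=e^{\lambda q_{i,j}}$ gives $\mathbb E\,e^{\lambda Q_j}\le\exp(\lambda\mu+2\lambda^2\delta)$. The claim follows from Markov's inequality. ◀

Given the past, the probability that $i$ wins $j$ virtually is $q_{i,j}-p_i$. For every $\epsilon\ge0$,

$$q_{i,j}-p_i\le q_{i,j}\big(\epsilon+\mathbf 1[Q_j>1+\epsilon]\big).\tag{2}$$

## 4 AdWords with arbitrary bids

For $s\in(0,1]$, let $(\pi_N(s))_N$ be the distribution with mean $\alpha/s$ on the two integers $\lfloor\alpha/s\rfloor$ and $\lfloor\alpha/s\rfloor+1$. For a nonempty set $S\subseteq(0,1]$, define

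$$v(\alpha,s)=\sum_N\pi_N(s)\min(1,Ns),\qquad\rho_S(\alpha)=\inf_{s\in S}v(\alpha,s).$$

Thus $v$ is the average fraction spent when products of size $s$ are dealt out evenly, $\alpha/s$ per bidder. Note that $v(\alpha,s)\le\min(1,\alpha)$.

► **Theorem 5.** *For every $k>0$ and $d\ge2$, there is a randomized online algorithm with the following property. In every $(k,d)$-graph whose nonzero sizes lie in $S$, each bidder $i$ spends in expectation at least*

$$\big(\rho_S(k/d)-O(d^{-1/4}\sqrt{\log d})\big)\,B(i),$$

*where the hidden constant is absolute. For $S=(0,1]$, we have $\rho_S=\rho$.*

We may assume $d\ge256$. We may also assume $\alpha\le2$, by lowering $k$ to $2d$, since $v(2,s)=1$ for all $s$. Set

$$K=\lceil d^{1/4}\rceil,\qquad\gamma=2/K\le\tfrac12,\qquad\eta=\delta=d^{-1/2},\qquad z_0=1-(K+1)\eta\ge\tfrac12 .$$

### 4.1 The Pools algorithm

The algorithm is Shared-Draw, with every bidder running the policy below. A bidder sleeps until a random time, joins one of the pools $0,1,\dots,K$, and may later retire. In pool $N\ge1$ it treats its budget as $N$ equal slots. Pool $0$ collects products of size at most $\gamma$. Sleepers wake at exactly the rate at which others retire. Every pool therefore keeps probability $\eta$, which keeps the request probabilities small.

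Fix a bidder, and let $s_j$ be the size of product $j$ for it. A product of size $s>0$ has, in each pool $N$, a *step* $\sigma_N\le1$, a *credit* $w_N\le s$ and a *demand* $y_N$. The credits are used only in the analysis.

- If $s>\gamma$, then for $N\in[K]$ we set $\sigma_N=1/N$, $w_N=\min(s,1/N)$ and $y_N=N\pi_N(s)\,s/k$.
- If $s\le\gamma$, we set $\sigma_0=s/(1-\gamma)$, $w_0=s$ and $y_0=\min(\alpha,1-\gamma)/k$.

All unspecified values are zero.

■ **Algorithm 2** The Pools policy of one bidder.

Start in each pool with probability $\eta$, with a counter $c$ uniform in $[0,1)$. Otherwise start asleep. Set $z=z_0$. Ignore product $j$ if $s_j=0$ or $\sum_{t\le j}s_t>kz_0$. Otherwise, perform the step among 1–3 that matches the current state, and then step 4.

1. *In pool $N$:* request with probability $y_N/\eta$. After a win, add $\sigma_N$ to $c$, and retire if $c\ge1$.
2. *Asleep:* request nothing. For each $N$, with probability $y_N\sigma_N/z$, join pool $N$ with $c$ uniform in $[0,\sigma_N)$. These events are mutually exclusive.
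3. *Retired:* request nothing.
4. Decrease $z$ by $\sum_Ny_N\sigma_N$.

At most two demands are nonzero, so the algorithm uses $O(1)$ arithmetic operations per bid.

### 4.2 The algorithm's feasibility

► **Lemma 6.** *For every $s\in(0,1]$,*

$$\sum_Ny_N\le\frac1d,\qquad\sum_Ny_N\sigma_N\le\frac sk,\qquad\sum_Ny_Nw_N\ge\frac sk\big(v(\alpha,s)-\gamma\big).$$

**Proof.** If $s>\gamma$, then $\alpha/s<K$, so $\pi(s)$ is supported on $\{0,\dots,K\}$. The three sums equal $\alpha/k=1/d$, $(1-\pi_0(s))s/k$ and $v(\alpha,s)s/k$. If $s\le\gamma$, the claims follow from $y_0\le\alpha/k$, $y_0\le(1-\gamma)/k$ and $\min(\alpha,1-\gamma)\ge\min(\alpha,1)-\gamma$, respectively. ◀

► **Lemma 7.** *The policy is well defined. At all times in its solo run, it is asleep with probability $z$, and it is in each pool with probability $\eta$, with a counter uniform in $[0,1)$. In particular, it is $\delta$-smooth and its marginals are at most $1/d$.*

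**Proof.** Suppose $j$ is not ignored. By Lemma 6, just before $j$ we have $z\ge z_0-\sum_{t<j}s_t/k\ge s_j/k$. So the probabilities in step 2 sum to at most $1$.

We prove the distributional claim by induction. Before $j$, the counter in pool $N$ has density $\eta$ on $[0,1)$. After $j$, its density has three parts:

- Not winning contributes $\eta-y_N$ on $[0,1)$.
- Winning without retiring contributes $y_N$ on $[\sigma_N,1)$.
- Waking has probability $y_N\sigma_N$ and contributes $y_N$ on $[0,\sigma_N)$.

The total is again $\eta$ on $[0,1)$. The probability of being asleep falls by $\sum_Ny_N\sigma_N$, as does $z$. The marginal of $j$ is $\sum_Ny_N\le1/d$, and every request probability is at most $1/(\eta d)=\delta$. ◀

A win in pool $N$ *earns* the credit $w_N$ of the product won.

► **Lemma 8.** *The credits earned by all wins of a bidder sum to at most $1$. The fraction of its budget that it spends is at least the credit earned by its non-virtual wins.*

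**Proof.** A bidder visits at most one pool. In pool $N\ge1$ it wins at most $N$ times, earning at most $1/N$ each time. In pool $0$ its counter is below $1$ before its last win. So the earlier credits sum to less than $1-\gamma$, and the last is at most $\gamma$. The second claim follows because no credit exceeds the size of its product. ◀

### 4.3 The function $\rho$

► **Lemma 9.** *For every $\alpha>0$, $\min_{s\in(0,1]}v(\alpha,s)=\rho(\alpha)$.*

**Proof.** Let $\ell=s\lfloor1/s\rfloor$. Then $s\le\ell\le1<\ell+s$, so $\ell>1/2$ and $\ell+s\le2$. If $\alpha\notin(\ell,\ell+s)$, then $v(\alpha,s)=\min(1,\alpha)$. This settles $\alpha\le1/2$ and $\alpha\ge2$. For the remaining $\alpha$, note that $\min(1,\alpha)\ge\rho(\alpha)$, because $\alpha-\rho(\alpha)=(\sqrt{2\alpha}-1)^2$.

If $\alpha\in(\ell,\ell+s)$, then

$$1-v(\alpha,s)=(1-\ell)\Big(1-\frac{\alpha-\ell}{s}\Big)\le(1-\ell)\Big(2-\frac\alpha\ell\Big)=2+\alpha-2\ell-\frac\alpha\ell\le(\sqrt2-\sqrt\alpha)^2,$$

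using $s\le\ell$ and the AM–GM inequality. For $1/2<\alpha<2$ and $s=\sqrt{\alpha/2}$, we have $\ell=s$ and $\alpha\in(s,2s)$, and both inequalities are equalities. ◀

### 4.4 The algorithm's competitive ratio

**Proof of Theorem 5.** Fix a bidder, and let $J$ be the set of products that it does not ignore. Its sizes are at most $1$ and sum to at least $k$, so $kz_0-1\le\sum_{j\in J}s_j\le k$.

Let $\Gamma$ be the expected credit of all its wins. By Theorem 2 and Lemma 7, it wins $j$ while in pool $N$ with probability exactly $y_N$. By Lemma 6 and $\rho_S(\alpha)\le\min(1,\alpha)$,

$$\Gamma\ge\sum_{j\in J}\frac{s_j}k\big(\rho_S(\alpha)-\gamma\big)\ge\rho_S(\alpha)\Big(z_0-\frac1k\Big)-\gamma\ge\rho_S(\alpha)-(K+1)\eta-\frac1d-\gamma.$$

Each product has at most $d$ bidders, so its marginals sum to at most $1$. Let $\epsilon=\sqrt{8\delta\ln d}$, which is at most $2$ for $d\ge256$. Corollary 4 gives $\Pr[Q_j>1+\epsilon]\le1/d$. By (2), the expected credit of the virtual wins is at most

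$$\epsilon\,\Gamma+\sum_{j\in J}\frac{s_j\delta}d\le\epsilon+2\delta.$$

By Lemma 8, the expected fraction spent is at least $\Gamma-\epsilon-2\delta\ge\rho_S(\alpha)-O(d^{-1/4}\sqrt{\log d})$. Lemma 9 gives the last claim. ◀

Both the integral optimum and the LP value are at most $\sum_iB(i)$, so this bound is a competitive ratio against either.

### 4.5 Hard budgets and payment per click

► **Corollary 10.**

*(a) Under hard budgets, with all sizes at most $R_{\max}$ and $M=\lfloor1/R_{\max}\rfloor$, Theorem 5 holds with $\min(\alpha,M/(M+1))$ in place of $\rho_S(\alpha)$.*

*(b) Suppose that $i$ pays for $j$ only after a click, which occurs independently with a known probability $\kappa_{i,j}$ and is observed at once. Then Theorem 5 holds under the degree condition $\sum_j\kappa_{i,j}b(i,j)\ge kB(i)$.*

**Proof.** (a) For $s>\gamma$, use only the pool $N=\lfloor1/s\rfloor\le K$, with demand $y_N=\min(\alpha,Ns)/k$. Lemma 6 then holds with $\min(\alpha,s\lfloor1/s\rfloor)$ in place of $v(\alpha,s)$. Moreover, $s\lfloor1/s\rfloor\ge M/(M+1)$ for $s\le R_{\max}$. Every earned credit now equals the size of its product, so by Lemma 8 no budget is exceeded. The rest of the proof is unchanged.

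(b) Let a win advance the counter and earn credit only if it is clicked. Simulate the clicks of virtual wins, so that every click acts as a private coin. Multiply the waking probabilities and the decrease of $z$ by $\kappa_{i,j}$. In the rule for ignoring products, replace $s_t$ by $\kappa_{i,t}s_t$. The proof of Lemma 7 holds with $\kappa_{i,j}y_N$ in place of $y_N$ in the three densities. The sums in Section 4.4 hold with $\kappa_{i,j}s_j$ in place of $s_j$. ◀

## 5 Upper Bounds for AdWords with arbitrary bids

Both instances in this section have $d$ bidders with unit budgets, and all their nonzero bids equal $s$.

### 5.1 Bounding the fraction of the budgets

► **Theorem 11.** *For all $k$, $d$ and $s\in(0,1]$, there is a $(k,d)$-graph with sizes $s$ in which no allocation collects more than a $v(\alpha,s)+1/d$ fraction of the total budget. Under hard budgets, the bound is $\min(\alpha,s\lfloor1/s\rfloor)+1/d$.*

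**Proof.** Take $\lceil k/s\rceil$ products, each adjacent to all bidders. Let $\varphi$ be the piecewise linear interpolation of $N\mapsto\min(1,Ns)$ at the integers. It is concave and non-decreasing with slope at most $s$, and $\varphi(\alpha/s)=v(\alpha,s)$. Hence the average amount spent is at most $\varphi(\lceil k/s\rceil/d)\le v(\alpha,s)+s/d$. Under hard budgets, each bidder takes at most $\lfloor1/s\rfloor$ products, and all products together are worth at most $k+s$. ◀

So the fractions in Theorem 5 and Corollary 10(a) are optimal as $d\to\infty$. For the latter, let $s\downarrow1/(M+1)$. For $\alpha\ge1$ the LP value is the total budget, so $\rho_S(\alpha)$ is the limit of both the integrality gap and the optimal competitive ratio against the LP. The constant $\rho(1)=2\sqrt2-2$ is familiar from integrality gaps for offline budgeted allocation [13].

### 5.2 Bounding the competitive ratio

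To compare with the integral optimum, we append products that only the optimum can use fully. As in [6], a first phase satisfies the degree condition. The second phase is the triangular instance of [14]. The case $s=1$ gives the bound $1-(1-\alpha)e^{\alpha-1}$ of [6].

► **Theorem 12.** *Fix $s\in(0,1]$, let $M=\lceil1/s\rceil$, and fix $0<\alpha<Ms$. Let $g=1-(M-1)s$ and $u=\min(1,M-\alpha/s)$. As $d\to\infty$, every randomized online algorithm for $(\alpha d,d)$-graphs with sizes $s$ has competitive ratio at most $1-gue^{-u}+o(1)$.*

**Proof.** Let $P=\max(\lceil k/s\rceil,(M-1)d)$ and $D=Md-P$. Then $0\le D\le d$ and $D/d\to u$. Order the bidders uniformly at random. First, $P$ products adjacent to all bidders arrive. Then, for $t=D,D-1,\dots,1$, a product adjacent to the first $t$ bidders in the order arrives.

The optimum gives each of the first $D$ bidders one product of the second phase and $M-1$ of the first. It gives every other bidder $M$ products of the first phase. Its revenue is $d$.

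Fix the coins of an online algorithm, and let $X_r$ be the number of products received by the bidder in position $r$. The first phase is independent of the order. When the product with $t$ neighbors arrives, the internal order of these neighbors is still uniform. Hence

$$\mathbb EX_r\le\frac Pd+\sum_{t=r}^D\frac1t=M-\frac Dd+\sum_{t=r}^D\frac1t.$$

Since $0<g\le s$, a bidder with $X$ products leaves at least $g(M-X)^+$ unspent. By Jensen's inequality, the expected unspent fraction of the total budget is at least

$$\frac gd\sum_{r=1}^d\Big(\frac Dd-\sum_{t=r}^D\frac1t\Big)^+\;\longrightarrow\;g\int_0^1\big(u-\min(u,\ln^+(u/y))\big)\,dy.$$

For $a\ge0$, the set where $\ln^+(u/y)>a$ has measure $ue^{-a}$. So the limit equals $g\big(u-\int_0^uue^{-a}\,da\big)=gue^{-u}$. Averaging over the coins shows that some order attains the bound. ◀

### 5.3 The threshold

► **Theorem 13.** *Fix $\alpha>0$ and a nonempty $S\subseteq(0,1]$. Let $C_d$ be the optimal randomized competitive ratio on $(\alpha d,d)$-graphs with nonzero sizes in $S$. Then $C_d\to1$ if and only if $\alpha\ge\sup_{s\in S}s\lceil1/s\rceil$. For $S=(0,1]$ this threshold is $2$, and for $1/2\le\alpha<2$,*

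$$e^{\sqrt{2\alpha}-2}\,(\sqrt2-\sqrt\alpha)^2-o(1)\;\le\;1-C_d\;\le\;(\sqrt2-\sqrt\alpha)^2+o(1).$$

**Proof.** If $\alpha\ge s\lceil1/s\rceil$ for all $s\in S$, then $\rho_S(\alpha)=1$ and Theorem 5 applies. Otherwise, Theorem 12 applies to some $s\in S$ and keeps $C_d$ away from $1$. We have $s\lceil1/s\rceil<1+s\le2$, and the value $2$ is approached as $s\uparrow1$.

The right inequality is Theorem 5. For the left one, use Theorem 12 with $s=\sqrt{\alpha/2}$. Then $M=2$, $g=1-s$, $u=2-\sqrt{2\alpha}$ and $gu=(\sqrt2-\sqrt\alpha)^2$. ◀

As $\alpha\uparrow2$, both limiting bounds on the loss are asymptotic to $(2-\alpha)^2/8$. For $S=(0,1/M]$ with $M$ an integer, the threshold is $1+1/M$.

## 6 Online rounding

We now apply Shared-Draw with no degree condition on the bidders. We make no claim about running time in this section.

### 6.1 Rounding up to one product

Product $j$ arrives with arbitrary weights $b(i,j)\ge0$ and with fractions $x_{i,j}\ge0$ satisfying $\sum_ix_{i,j}\le1$. The *load* of a bidder is the total weight of the products it receives.

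► **Theorem 14.** *Let $\epsilon,\beta\in(0,1/3)$ and $\Lambda=\ln(6/(\epsilon\beta))$. Suppose that $x_{i,j}\le\epsilon^3/(96\Lambda^2)$ for all $i,j$. There is a randomized online rounding such that, for every bidder $i$ and time $t$, with $F=\sum_{j\le t}b(i,j)x_{i,j}$ and $b^*=\max_{j\le t}b(i,j)$, the load of $i$ at time $t$ is*

- *always at most $F+b^*$, and*
- *at least $(1-3\epsilon)F-b^*$ with probability at least $1-\beta$.*

**Proof.** Set $\eta=\epsilon/(4\Lambda)$ and $\delta=\epsilon^2/(24\Lambda)$. Fix $i$, and write $b_j=b(i,j)$, $\bar x_j=(1-\epsilon)x_{i,j}$ and $\bar F_j=\sum_{l\le j}b_l\bar x_l$.

*The policy.* The state $V_j$ is the total weight won among the first $j$ products. Let $\theta_j$ be the least number with $\Pr[V_j\le\theta_j]\ge\eta$ in the solo run. It is determined by the first $j$ products.

The policy requests $j$ with probability $\bar x_j/\eta$ if $V_{j-1}<\theta_{j-1}$, and with probability $0$ if $V_{j-1}>\theta_{j-1}$. At equality, it uses the probability in $[0,\bar x_j/\eta]$ that makes the marginal exactly $\bar x_j$. The policy is $\delta$-smooth, and $\mathbb EV_j=\bar F_j$. We run these policies under Shared-Draw.

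For the analysis, scale the weights so that $b^*=1$. The $\theta_j$ are non-decreasing, and a win at $j$ requires $V_{j-1}\le\theta_{j-1}$. Hence $V_j\le\theta_j+1$ for $j\le t$. Together with $\Pr[V_j\ge\theta_j]\ge1-\eta$, this gives

$$(1-\eta)\theta_j\le\bar F_j\le\theta_j+1.\tag{3}$$

Since $\eta\le\epsilon$, the load is at most $V_t\le\bar F_t/(1-\eta)+1\le F+1$.

*The deficit.* Let $\Delta_j=\bar F_j-1-V_j$ and $\lambda=1/(4\eta)\ge1$. Fix $j\le t$, and let $a=\lambda b_j\bar x_j\le\delta/4$.

If $\Delta_{j-1}>0$, then $V_{j-1}<\theta_{j-1}$ by (3). Using $1-e^{-\lambda b_j}\ge b_j/2$, we get

$$\mathbb E\big[e^{\lambda(\Delta_j-\Delta_{j-1})}\mid V_{j-1}\big]=e^a\Big(1-\frac{\bar x_j}\eta(1-e^{-\lambda b_j})\Big)\le e^a(1-2a)\le e^{-a}.$$

If $\Delta_{j-1}\le0$, then

$$e^{\lambda\Delta_j}\le e^ae^{\lambda\Delta_{j-1}}\le e^{-a}e^{\lambda\Delta_{j-1}}+e^a-e^{-a}.$$

Since $e^a-e^{-a}=(1+e^a)(1-e^{-a})\le3(1-e^{-a})$, the two cases yield

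$$\mathbb E\,e^{\lambda\Delta_j}\le e^{-a}\,\mathbb E\,e^{\lambda\Delta_{j-1}}+3(1-e^{-a}).$$

By induction, $\mathbb E\,e^{\lambda\Delta_t}\le3$. Therefore $\Pr[\Delta_t>\epsilon]\le3e^{-\Lambda}\le\beta/2$.

*The virtual wins.* We may assume $F\ge1$, as otherwise the claimed lower bound is negative. The marginals of each product sum to at most $1-\epsilon$, so Corollary 4 gives $\Pr[Q_j>1]\le e^{-3\Lambda}$. Since $q_{i,j}\le x_{i,j}/\eta$, the expected weight won virtually is at most $Fe^{-3\Lambda}/\eta$. By Markov's inequality, this weight exceeds $\epsilon F$ with probability at most

$$4\Lambda e^{-3\Lambda}/\epsilon^2\le4e^{-2\Lambda}/\epsilon^2\le\beta/2.$$

With probability at least $1-\beta$, the load is thus at least $(1-\epsilon)F-1-\epsilon-\epsilon F\ge(1-3\epsilon)F-1$. ◀

► **Corollary 15.** *Let $\epsilon\in(0,1/3)$ and $n\ge2$. If $k\ge(1+R_{\max})d/(1-3\epsilon)$ and $d\ge96\epsilon^{-3}\ln^2(6n^2/\epsilon)$, then an online algorithm exhausts all $n$ budgets of any $(k,d)$-graph with probability at least $1-1/n$.*

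**Proof.** Apply Theorem 14 with $\beta=1/n^2$ and $x_{i,j}=1/d$ on the edges. At the end, $(1-3\epsilon)F-b^*\ge B(i)$ for every $i$. Take a union bound over the bidders. ◀

For comparison, the corresponding deterministic guarantee for matching in [17] assumes $k\ge d\ln n$.

### 6.2 Rounding arbitrary selection rules

When products come in few types, small marginals suffice and smoothness need not be assumed. A *selection rule* is any randomized online algorithm that selects products without competition. Suppose that each bidder assigns one of $T$ types to each arriving product. Different bidders may use unrelated classifications.

► **Theorem 16.** *Suppose each bidder $i$ has a selection rule that always selects at most $r$ products and selects $j$ with probability $x_{i,j}\le\xi\le1/2$, where $\sum_ix_{i,j}\le1$. There is an online allocation that simulates these rules such that each bidder, with probability at least*

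$$1-\big(T+6r^{3/2}\sqrt{\ln(1/\xi)}\big)\,\xi^{1/3},$$

*receives exactly as many products of each type as its rule selects.*

**Proof.** Let $\eta=\xi^{1/3}$, $\delta=r\xi^{2/3}$ and $\epsilon=\sqrt{8\delta\ln(1/\xi)}$. If $\epsilon>1$ the claim is vacuous. So assume $\epsilon\le1$, which implies $\delta\le\epsilon$.

The policy of $i$ runs its rule privately and keeps a *debt* $H_\tau\le r$ for each type $\tau$, initially zero. It requests a product $j$ of type $\tau$ with probability $H_\tau x_{i,j}/\eta\le\delta$. A win lowers $H_\tau$ by one. Afterwards, if the rule selects $j$, then $H_\tau$ rises by one.

The mean $h=\mathbb EH_\tau$ changes to $h(1-x_{i,j}/\eta)+x_{i,j}$, so $h\le\eta$ by induction. The marginal of $j$ is therefore at most $x_{i,j}$, and the probability that any debt remains at the end is at most $T\eta$.

Run these policies under Shared-Draw. Corollary 4 gives $\Pr[Q_j>1+\epsilon]\le\xi$. By (2) and $\sum_jx_{i,j}\le r$, the expected number of virtual wins of $i$ is at most

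$$\sum_j\Big(\epsilon x_{i,j}+\frac{rx_{i,j}}\eta\,\xi\Big)\le r(\epsilon+\delta)\le2r\epsilon.$$

With no remaining debt and no virtual win, the counts agree. Finally, $T\eta+2r\epsilon$ is at most the stated error. ◀

For example, let the value of each bidder be any $[0,1]$-valued function of its type counts. Take any online algorithm that divides the products of interest to $i$ among $d$ copies of $i$, giving each copy at most $r$. Following a uniformly random copy is a selection rule with $x_{i,j}\le1/d$. Hence, for fixed $T$ and $r$ and as $d\to\infty$, in every graph of online degree at most $d$ each bidder can obtain the expected average value of its own $d$ copies, up to $o(1)$.
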